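\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{microtype}
\usepackage[dvipsnames]{xcolor}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtcolorbox{mainbox}{boxrule=2pt,colframe=blue!8,colback=blue!2,left=5pt,right=5pt}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
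\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\uxi}{\underline{\xi}}
\newcommand{\eps}{\varepsilon}

\title{\bf Sharp Sufficiency Conditions for the Rough Stochastic Maximum Principle with Fractional Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rough stochastic Pontryagin Maximum Principle (PMP) gives necessary conditions for adapted controls that have the same form for Brownian motion and for fractional Brownian motion (fBM). With non-degenerate Brownian noise, these conditions are also sufficient, even for non-convex problems. We determine when this remains true for fBM. Consider systems $\dd x_t=(b(t,x_t)+u_t)\dd t+\dd B_t$ in $\R^n$ with Hurst parameter $H$, horizon $T$, quadratic control cost, and a drift with one-sided Lipschitz constant $\Lambda$. We prove that the PMP is sufficient for all such systems and all smooth Lipschitz state costs if and only if
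$$
H=\tfrac12,\qquad\text{or}\qquad n=1,\quad H>\tfrac12,\quad \Lambda T\leq 2-2H.
$$
First, in these cases, and for attractive systems in any dimension, we show that the coupled forward-backward system has exactly one solution, with no convexity or smallness condition on the costs. Second, in all other cases, we construct solutions to the PMP that are not optimal. They occur for time-invariant linear dynamics. For $\dd x_t=u_t\dd t+\dd B_t$ on the line and any $H<\frac12$, they occur for an open set of costs. As an application, we obtain a global convergence guarantee for damped adjoint matching with fractional noise, and examples of suboptimal fixed points.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction and Main Results}

Indirect methods for stochastic optimal control, such as shooting \cite{Lew2026} and adjoint matching \cite{Domingo2025}, search for a solution to the Pontryagin Maximum Principle (PMP). Lew \cite{LewUnified} recently proved a PMP for adapted controls and Gaussian rough noise. Its adjoint $\mathbf p$ is computed pathwise, and the control maximizes the Hamiltonian evaluated at $\E[\mathbf p_t\mid\F_t]$. For Brownian noise, this conditional expectation is the It\^o adjoint. Indirect methods can thus be formulated in the same way for Brownian motion and for fractional Brownian motion (fBM).

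In the Brownian case, these methods have a strong justification. Non-degenerate noise makes the forward-backward system uniquely solvable on any horizon \cite{MPY1994,Delarue2002}, so the optimal control is the only solution to the PMP, even if the state costs are not convex. In the same spirit, stationary feedback controls of adjoint matching are optimal \cite{Domingo2025,Domingo2026}. This is an effect of the noise, since deterministic non-convex problems can have many extremals. \textit{Does fractional noise also make the PMP sufficient?}

Existing results do not answer this question. Necessary conditions for adapted controls are derived in \cite{HHS2013,LewUnified}, and a dynamic programming principle in \cite{HHL2026}. The sufficient conditions for fBM in \cite{BHOS2002} assume concavity, as do the classical ones in \cite{Yong1999}. The maximum principles in \cite{Diehl2016,Ashkarian2026,FHTZ2026} treat the rough signal as known to the controller. For forward equations, fBM restores uniqueness, and its effect is stronger when the Hurst parameter is smaller \cite{NualartOuknine2002,Catellier2016}. This suggests a positive answer for $H<\frac12$. We show that the answer is negative for every $H<\frac12$, and that for $H>\frac12$ it depends on the dimension and on an explicit threshold.

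\paragraph{Problem setting and main results.}
Let $B$ be an $n$-dimensional fBM with Hurst parameter $H\in(0,1)$, let $(\F_t)$ be its augmented filtration, and let $\U:=L^2_\F([0,T]\times\Omega,\R^n)$ be the space of square-integrable progressively measurable controls. We consider the optimal control problem
\begin{equation}\label{OCP}\tag{\textbf{OCP}}
\begin{cases}
\min\limits_{u\in\U}& J(u):=\E\Big[\int_0^T\big(\tfrac12|u_t|^2+f(t,x_t)\big)\dd t+g(x_T)\Big]\\[1mm]
\ \text{s.t.}& \dd x_t=(b(t,x_t)+u_t)\dd t+\dd B_t,\qquad x_0=\bar x_0\in\R^n,
\end{cases}
\end{equation}
where $b,f,g$ have bounded first and second derivatives in $x$ (Assumption \ref{assum}). This is the fine-tuning problem of \cite[Section 5.2]{LewUnified} with identity diffusion. As the noise is additive, it is well defined for all $H\in(0,1)$. State-dependent diffusion is discussed in Section \ref{sec:lamperti}.

With the multiplier $\mathfrak p_0=-1$, the rough adjoint of a control $u$ solves
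\begin{equation}\label{eq:adjoint}
\dd\mathbf p^u_t=-\big(\nabla b(t,x_t)^\top\mathbf p^u_t-\nabla f(t,x_t)\big)\dd t,\qquad \mathbf p^u_T=-\nabla g(x_T).
\end{equation}
We call $u\in\U$ an \textit{extremal} if it satisfies the maximality condition of \cite[Theorem 1.1]{LewUnified}, which here reads
\begin{equation}\label{eq:pmp}
u_t=p^u_t:=\E[\mathbf p^u_t\mid\F_t]\qquad\text{for $(\dd t\otimes\Prob)$-almost every }(t,\omega).
\end{equation}
Optimal controls are extremals. Our main result characterizes when the converse holds.

\begin{mainbox}
\begin{theorem}[Sufficiency of the Rough Stochastic PMP]\label{thm:main}
Let $H\in(0,1)$, $n\geq1$, $T>0$, and $\Lambda\in\R$. The following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For all $\bar x_0$ and all $(b,f,g)$ that satisfy Assumption \ref{assum} and $v^\top\nabla b(t,x)v\leq\Lambda|v|^2$ for all $(t,x,v)$, every extremal of \ref{OCP} is optimal.
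\item Either $H=\frac12$, or $n=1$, $H>\frac12$, and $\Lambda T\leq2-2H$.
\end{enumerate}
\end{theorem}
\end{mainbox}

\noindent The correlations of the increments of fBM decay like $t^{-(2-2H)}$. The threshold thus compares the rate at which the drift separates trajectories with the rate at which the noise forgets its past. Theorem \ref{thm:main} follows from two more precise results.

\paragraph{Unique extremals.}
We call \ref{OCP} \textit{attractive} if each component $b_i$ depends only on $(t,x_i)$, and $\partial_i\partial_jf\leq0$ and $\partial_i\partial_jg\leq0$ for all $i\neq j$. Every scalar problem is attractive. Other examples are particle systems with costs $\sum_iV_i(x_i)+\sum_{i<j}\phi_{ij}(x_i-x_j)$, where the $\phi_{ij}$ are convex and the $V_i$ may have any number of wells.

\begin{mainbox}
\begin{theorem}[Uniqueness and Optimality of Extremals]\label{thm:pos}
Under Assumption \ref{assum}, suppose that $H=\frac12$, or that $H>\frac12$, \ref{OCP} is attractive, and
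\begin{equation}\label{eq:threshold}
t\,\partial_ib_i(t,x_i)\leq2-2H\qquad\text{for all }(t,x,i).
\end{equation}
Then, there is exactly one extremal $u^\star$, and it is the unique optimal control. Moreover, there is a constant $C$ such that, for all $u\in\U$,
\begin{equation}\label{eq:PL}
\|u-u^\star\|_\U^2+J(u)-J(u^\star)\leq C\,\E\int_0^T\big|u_t-\E[\mathbf p^u_t\mid\F_t]\big|^2\dd t.
\end{equation}
\end{theorem}
\end{mainbox}

\noindent The case $H=\frac12$ is essentially classical \cite{MPY1994,Delarue2002}, and we include it because the same proof covers it. For $H>\frac12$, this is, to our knowledge, the first result in which fractional noise restores uniqueness for a coupled forward-backward system. If $\partial_ib_i\leq0$, it holds on every horizon.

\paragraph{Suboptimal extremals.}
In the remaining cases, sufficiency fails already for time-invariant linear dynamics. We measure perturbations of the costs in the norm
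$$
\|(f,g)\|_*:=\int_0^T\|f(t,\cdot)\|_{C^1_b}\dd t+\|g\|_{C^1_b}.
$$

\begin{mainbox}
\begin{theorem}[Existence of Suboptimal Extremals]\label{thm:neg}
Let $\Lambda\in\R$, and consider one of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $H<\frac12$, $n=1$, and $b(t,x)=\Lambda x$;
\item $H>\frac12$, $n=1$, and $b(t,x)=\Lambda x$ with $\Lambda T>2-2H$;
\item $H>\frac12$, $n=2$, and $b(t,x)=\left[\begin{smallmatrix}\Lambda&-\varpi\\ \varpi&\Lambda\end{smallmatrix}\right]x$ with $\varpi T>3\pi$.
\end{enumerate}
Then, there are costs $f,g\in C_b^\infty$ such that, for every $\bar x_0$, \ref{OCP} has an extremal that is not optimal. In cases (a) and (b), the same holds for all costs that satisfy Assumption \ref{assum} and are close enough to $(f,g)$ in $\|\cdot\|_*$.
\end{theorem}
\end{mainbox}

\noindent Theorem \ref{thm:pos} gives (ii)$\Rightarrow$(i) in Theorem \ref{thm:main}. Theorem \ref{thm:neg} gives the converse, after adding coordinates with drift $\Lambda x_i$ that do not enter the state costs.

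Both proofs study how a controller reacts to an innovation of the noise, which changes the forecast of its entire future. Under \eqref{eq:threshold}, this reaction is monotone, up to a bounded error. The sensitivity of the feedback to the state is then dominated by its sensitivity to the noise, which is controlled because the adjoint is bounded. Without monotonicity, two plans can be nearly tied while an innovation \textit{in any direction} favors the same one. The noise then cannot dislodge a controller that follows this plan, even if it started as the worse of the two.

\paragraph{Paper outline.}
\begin{itemize}[leftmargin=4mm]
\item Section \ref{sec:background} collects the assumptions and the facts about fBM that we use.
\item Section \ref{sec:pos} proves Theorem \ref{thm:pos}. We take the forecast of the trajectory as the state, following \cite{ViensZhang2019}, and continue a decoupling field backwards in time, following \cite{Delarue2002,MWZZ2015}. The new step is the domination estimate in Lemma \ref{lem:domination}.
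\item Section \ref{sec:neg} proves Theorem \ref{thm:neg}. We use two classical tools, submodularity \cite{Topkis1978,DFFN2021} and monotone iteration \cite{Sattinger1972}. The new step is the stochastic barrier in Proposition \ref{prop:trap}.
\item Section \ref{sec:applications} treats adjoint matching and state-dependent diffusion.
\item Appendix \ref{sec:appendix} contains the standard short-time arguments, for completeness.
\end{itemize}

\paragraph{Outlook.}
Three questions remain open. First, Theorem \ref{thm:main} concerns classes of drifts, and our planar example uses a rotation. We do not know whether the PMP is sufficient for $b=0$, $n\geq2$, $H>\frac12$, and costs that are not attractive. Second, the running costs in Theorem \ref{thm:neg} depend on time, and we do not know whether this is necessary. Third, the suboptimal extremals make a wrong decision on an event of positive probability, but we do not estimate this probability.

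\section{Background}\label{sec:background}

\textbf{Notations}. We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|_\infty$ for the supremum norm, $\|\phi\|_{C^1_b}:=\|\phi\|_\infty+\|\nabla\phi\|_\infty$, and $\E_t:=\E[\,\cdot\mid\F_t]$. Gradients are taken in $x$. \textit{Inequalities between matrices are entrywise.} We set $\cC:=C([0,T],\R^n)$ and identify a vector with the corresponding constant path.

\begin{assumption}[Coefficients]\label{assum}
The maps $b:[0,T]\times\R^n\to\R^n$, $f:[0,T]\times\R^n\to\R$, and $g:\R^n\to\R$ are Borel and twice continuously differentiable in $x$. Their first and second derivatives in $x$, as well as $b(\cdot,0)$ and $f(\cdot,0)$, are bounded by a constant $L$.
\end{assumption}

\subsection{Fractional Brownian motion and its forecasts}

There is a Brownian motion $W$ that generates $(\F_t)$ and satisfies $B_s=\int_0^sK(s,r)\dd W_r$, see \cite{DU1999} and \cite[Chapter 5]{Nualart2006}. For $0<r<s$ and a constant $c_H>0$, the kernel and its derivative are
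\begin{align}
K(s,r)&=c_H(s-r)^{H-\frac12}\,{}_2F_1\big(H-\tfrac12,\tfrac12-H;H+\tfrac12;1-\tfrac sr\big),\label{eq:K}\\
\kappa(s,r):=\partial_sK(s,r)&=c_H\big(H-\tfrac12\big)\big(\tfrac sr\big)^{H-\frac12}(s-r)^{H-\frac32}.\label{eq:kappa}
\end{align}
The hypergeometric function is analytic near $(-\infty,0]$ and equals $1$ at $0$. For $s\leq r$, we set $K(s,r)=0$ if $H\neq\frac12$. If $H=\frac12$, we set $K\equiv1$. The threshold in Theorem \ref{thm:main} comes from the inequality, valid for $H\neq\frac12$,
\begin{equation}\label{eq:logkappa}
\partial_s\log|\kappa(s,r)|=\frac{H-\frac12}{s}-\frac{\frac32-H}{s-r}\leq-\frac{2-2H}{s},
\end{equation}
which becomes an equality as $r\to0$.

The \textit{forecast} $\widehat B_t(s):=\int_0^tK(s,r)\dd W_r$ equals $\E_t[B_s]$ for $s\geq t$. It has a jointly continuous version by Kolmogorov's criterion, and $t\mapsto\widehat B_t$ is a $\cC$-valued process with independent increments.

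We use two standard facts about Gaussian measures \cite{Bogachev1998,Nualart2006}.
\begin{enumerate}[label=(G\arabic*)]
\item\label{G1} Let $\Xi$ be a bounded functional of $W$ that is Lipschitz along Cameron-Martin shifts, with derivative $\int_0^T\Xi^r\psi_r\dd r$ in each direction $\int_0^\cdot\psi_r\dd r$. Then, $\Xi=\E[\Xi]+\int_0^T\E_r[\Xi^r]\dd W_r$ (Clark-Ocone formula).
\item\label{G2} The support of a centered Gaussian variable $X$ in a separable Banach space is the intersection of the kernels of the continuous linear forms that vanish on $X$ almost surely. In particular, it contains $0$.
\end{enumerate}

\subsection{Extremals as critical points}

Let $F(t,x,p):=\nabla b(t,x)^\top p-\nabla f(t,x)$ and $M_t:=(L+1)e^{L(T-t)}-1$. Gr\"onwall's inequality gives $|\mathbf p^u_t|\leq M_t$, and conditioning \eqref{eq:adjoint} gives
\begin{equation}\label{eq:backward0}
p^u_t=\E_t\Big[-\nabla g(x_T)+\int_t^TF(s,x_s,p^u_s)\dd s\Big],\qquad|p^u_t|\leq M_t.
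\end{equation}

\begin{lemma}[Gradient of the cost]\label{lem:gradient}
The cost $J$ is bounded below on $\U$ and has the Lipschitz gradient $\nabla J(u)=u-p^u$. In particular, the extremals are the critical points of $J$.
\end{lemma}
\begin{proof}
Pathwise, $x$ is a Lipschitz function of $u\in L^2([0,T],\R^n)$ and of $B$. Since $f$ and $g$ are Lipschitz, $J(u)\geq\frac12\|u\|_\U^2-C(1+\|u\|_\U)$. The derivative $z$ of $x$ in a direction $v\in\U$ solves $\dot z=\nabla b\,z+v$ with $z_0=0$, so $\frac{\dd}{\dd t}(\mathbf p^u\cdot z)=\nabla f\cdot z+\mathbf p^u\cdot v$. The derivative of $J$ is therefore $\E\int_0^T(u-\mathbf p^u)\cdot v\dd t=\E\int_0^T(u-p^u)\cdot v\dd t$. Finally, $u\mapsto p^u$ is Lipschitz because $\nabla g$ is Lipschitz and $F$ is Lipschitz on $\{|p|\leq M_0\}$.
\end{proof}

\section{Proof of the Uniqueness and Optimality of Extremals}\label{sec:pos}

Section \ref{sec:field} reduces Theorem \ref{thm:pos} to an a priori Lipschitz bound for a decoupling field. Section \ref{sec:sens} computes the sensitivities of this field to the state and to the noise, Section \ref{sec:dom} compares them, and Section \ref{sec:concl} concludes.

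\subsection{Decoupling fields}\label{sec:field}

Given $(t,\eta)\in[0,T]\times\cC$, consider the following system for $s\in[t,T]$:
\begin{align}
\eta_s&=\eta+\widehat B_s-\widehat B_t+\int_t^s\big(b(r,x_r)+p_r\big)\dd r\in\cC,\qquad x_s:=\eta_s(s),\label{eq:forward}\\
p_s&=\E_s\Big[-\nabla g(x_T)+\int_s^TF(r,x_r,p_r)\dd r\Big].\label{eq:backward}
\end{align}
For $(t,\eta)=(0,\bar x_0)$, its solutions $p\in\U$ are the extremals.

\begin{definition}[Regular field]
A \textit{regular field} on $[t_1,T]$ is a Borel map $\theta:[t_1,T]\times\cC\to\R^n$ such that:
\begin{enumerate}[label=(\roman*)]
\item $|\theta(t,\cdot)|\leq M_t$, and $\theta(t,\cdot)$ is Lipschitz uniformly in $t$ and Gateaux differentiable at every point;
\item for every $(t,\eta)\in[t_1,T]\times\cC$, the solution to \eqref{eq:forward} with the feedback $p_s=\theta(s,\eta_s)$ satisfies \eqref{eq:backward}.
\end{enumerate}
\end{definition}

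The map $\theta(T,\eta)=-\nabla g(\eta(T))$ is a regular field on $\{T\}$. A Lipschitz and Gateaux differentiable map is Hadamard differentiable, so the chain rule applies to $\theta$. The next lemma is proved in Appendix \ref{sec:appendix}.

\begin{lemma}[Extension and stability]\label{lem:local}
Let $\theta$ be a regular field on $[t_1,T]$ with Lipschitz constant $L_\theta$.
\begin{enumerate}[label=(\alph*)]
\item It extends to a regular field on $[(t_1-\Delta)\vee0,T]$, where $\Delta>0$ depends only on $(L_\theta,L,T,n)$.
\item If $t_1=0$, the closed-loop control $u^\star$ started from $(0,\bar x_0)$ is an extremal, and there is a constant $C$ such that $\|u-u^\star\|_\U\leq C\|u-p^u\|_\U$ for all $u\in\U$.
\end{enumerate}
\end{lemma}

In the rest of this section, $H\geq\frac12$ and $\theta$ is a regular field on $[t_1,T]$. Constants denoted by $C$ depend only on $(L,T,n,H)$. In particular, \textit{they do not depend on $t_1$ or $L_\theta$}.

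\subsection{Sensitivities to the state and to the noise}\label{sec:sens}

Define $n\times n$ matrices $\Gamma(t,\eta)$ and, for $t>0$, $Z(t,\eta)$ by
$$
\Gamma(t,\eta)v:=D\theta(t,\eta)[v],\qquad Z(t,\eta)v:=D\theta(t,\eta)[K(\cdot,t)v],\qquad v\in\R^n.
$$
If $H=\frac12$, then $Z=\Gamma$.

Fix $(t,\eta)$. Along the closed-loop trajectory, set $\Gamma_s:=\Gamma(s,\eta_s)$ and
$$
A_s:=\nabla b(s,x_s),\qquad Q_s:=\sum_{i=1}^np^i_s\nabla^2b_i(s,x_s)-\nabla^2f(s,x_s),\qquad\bar Q:=-\nabla^2g(x_T).
$$
The last three matrices are bounded by $C$, and $Q_s$ and $\bar Q$ are symmetric. We differentiate the trajectory with respect to $\eta$ in a direction $h\in\cC$. Its difference quotients are bounded and equicontinuous, and their limit points solve a linear equation with a unique solution. By dominated convergence, the derivatives satisfy
\begin{align}
\delta\eta_s&=h+\int_t^s(A_r\delta x_r+\delta p_r)\dd r,\qquad\delta x_s=\delta\eta_s(s),\qquad\delta p_s=D\theta(s,\eta_s)[\delta\eta_s],\label{eq:linf}\\
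\delta p_s&=\E_s\Big[\bar Q\,\delta x_T+\int_s^T(Q_r\delta x_r+A_r^\top\delta p_r)\dd r\Big].\label{eq:linb}
\end{align}
Applying Gr\"onwall's inequality to $\E|\delta p_s|$ in \eqref{eq:linb} gives
\begin{equation}\label{eq:dtheta}
|D\theta(t,\eta)[h]|\leq C\sup_{t\leq s\leq T}\E|\delta x_s|.
\end{equation}
Let $(Y,\Pi)$ be the matrices whose columns are $(\delta x,\delta p)$ for the constant directions $h=e_1,\dots,e_n$. Then,
\begin{equation}\label{eq:jacobi}
\Pi_s=\Gamma_sY_s,\qquad\dot Y_s=A_sY_s+\Pi_s,\qquad Y_t=I.
\end{equation}

\begin{lemma}[Sensitivity identities]\label{lem:identities}
For every $(t,\eta)\in[t_1,T]\times\cC$ and $s\in[t,T]$,
\begin{gather}
\Gamma_s=\E_s\Big[\bar Q+\int_s^T\big(Q_r+A_r^\top\Gamma_r+\Gamma_rA_r+\Gamma_r^2\big)\dd r\Big],\label{eq:riccati}\\
\E\int_t^T|Z(r,\eta_r)|^2\dd r\leq M_0^2.\label{eq:bmo}
\end{gather}
If $H>\frac12$ and $0<t<T$, then also
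\begin{equation}\label{eq:green}
Z(t,\eta)^\top=\E\int_t^T(\dot Y_s-A_sY_s)\,\kappa(s,t)\dd s.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:jacobi}, $Y$ is invertible with bounded inverse. By \eqref{eq:linb}, $\Pi$ is a bounded semimartingale with drift $-(QY+A^\top\Pi)$. The product rule applied to $\Gamma=\Pi Y^{-1}$ gives \eqref{eq:riccati}.

Next, let $\Xi:=-\nabla g(x_T)+\int_t^TF(s,x_s,p_s)\dd s$. It satisfies $|\Xi|\leq M_0$ and is a Lipschitz function of the path $\widehat B_\cdot-\widehat B_t$. Shifting $W$ by $\int_0^\cdot\psi_r\dd r$ shifts $\widehat B_s-\widehat B_t$ by $\int_t^sK(\cdot,r)\psi_r\dd r$, and $\|K(\cdot,r)\|_\infty\leq Cr^{\frac12-H}$ is square-integrable. The derivative of the trajectory along this shift solves \eqref{eq:linf} with $h$ replaced by $\int_t^sK(\cdot,r)\psi_r\dd r$. By linearity, it is the integral over $r\in[t,s]$ of the solutions to \eqref{eq:linf} started from $(r,\eta_r)$ in the directions $K(\cdot,r)\psi_r$. Hence, the derivative of $\Xi$ has the form $\int_t^T\Xi^r\psi_r\dd r$, and \eqref{eq:linb} at time $r$ gives $\E_r[\Xi^r]=Z(r,\eta_r)$. Now \eqref{eq:bmo} follows from \ref{G1} and the It\^o isometry.

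Finally, let $H>\frac12$ and $h=K(\cdot,t)v$. This path is absolutely continuous and vanishes at $t$. By \eqref{eq:linf}, \eqref{eq:linb}, and the symmetry of $Q$, the process $\Pi^\top\delta x-Y^\top\delta p$ has drift $\Pi^\top\dot h$. It equals $-\delta p_t$ at time $t$, and it vanishes at time $T$ by the symmetry of $\bar Q$. Taking expectations gives $Z(t,\eta)v=\E\int_t^T\Pi_s^\top v\,\kappa(s,t)\dd s$, which is \eqref{eq:green}.
\end{proof}

\subsection{Domination by the noise sensitivity}\label{sec:dom}

The term $\Gamma^2$ in \eqref{eq:riccati} causes blow-up in deterministic problems. The next lemma allows us to control it by \eqref{eq:bmo}.

\begin{lemma}[Domination]\label{lem:domination}
Under the assumptions of Theorem \ref{thm:pos}, for all $t\in[t_1,T)$ with $t>0$ and all $\eta\in\cC$,
$$
|\Gamma(t,\eta)|\leq C\big(1+|Z(t,\eta)|\big).
$$
\end{lemma}
\begin{proof}
This is immediate if $H=\frac12$. Let $H>\frac12$. As \ref{OCP} is attractive, $A$ is diagonal and the off-diagonal entries of $Q$ and $\bar Q$ are non-negative.

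\textbf{Step 1: The closed-loop flow preserves order.}
Choose $\gamma=\gamma(L,T,n)$ such that $\bar Q+\gamma I\geq0$ and $Q-2\gamma A+\gamma^2I\geq0$. Let $N:=\Gamma+\gamma I$ and $\mu:=2(L+\gamma)$. By \eqref{eq:riccati},
$$
e^{-\mu s}N_s=\E_s\Big[e^{-\mu T}(\bar Q+\gamma I)+\int_s^Te^{-\mu r}\Big(Q-2\gamma A+\gamma^2I+(A+LI)N+N(A+LI)+N^2\Big)_r\dd r\Big].
$$
Let $N^-$ be the entrywise negative part. Since $A+LI\geq0$ and $N$ is bounded, each entry of the integrand is at least $-C'|N_r^-|$, for a constant $C'$ that may depend on $L_\theta$. Gr\"onwall's inequality applied to $\E|N_s^-|$ gives $N\geq0$.

With $C_0:=L+\gamma$, the matrix $e^{C_0(s-t)}Y_s$ solves a linear equation with the non-negative coefficient $A+LI+N$. It is therefore entrywise non-decreasing, and
\begin{equation}\label{eq:Ypos}
e^{-C_0(s-t)}I\leq Y_s\leq e^{C_0T}Y_T.
\end{equation}
The entries of $Y_T$ are non-negative, so \eqref{eq:dtheta} gives
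\begin{equation}\label{eq:GammaY}
|\Gamma(t,\eta)|\leq C\,\E|Y_T|\leq C\,\big|\E[Y_T]\big|.
\end{equation}

\textbf{Step 2: Integration by parts against the kernel.}
Let $\alpha_s:=\min\{L,(2-2H)/s\}$, so that $A_s\leq\alpha_sI$ by \eqref{eq:threshold}. Define
$$
m(s):=e^{\int_t^s\alpha_r\dd r}\kappa(s,t),\qquad R_s:=e^{-\int_t^s\alpha_r\dd r}\,Y_s-e^{-(C_0+L)(s-t)}I.
$$
The weight $m$ is positive, and it is \textit{non-increasing} by \eqref{eq:logkappa}. The path $R$ is Lipschitz, $R_t=0$, and $R\geq0$ by \eqref{eq:Ypos}. Since $m(s)R_s=O((s-t)^{H-\frac12})$ as $s\downarrow t$,
$$
\int_t^Tm(s)\dot R_s\dd s=m(T)R_T-\int_t^Tm'(s)R_s\dd s\geq m(T)R_T.
$$
Using \eqref{eq:green} and $A_sY_s\leq\alpha_sY_s$, we obtain
$$
Z(t,\eta)^\top\geq\E\int_t^T(\dot Y_s-\alpha_sY_s)\kappa(s,t)\dd s\geq m(T)\,\E[R_T]-(C_0+L)\Big(\int_t^Tm(s)\dd s\Big)I.
$$
By \eqref{eq:kappa}, $m(T)\geq1/C$ and $\int_t^Tm(s)\dd s\leq\frac{T}{H-1/2}\,m(T)$. Dividing by $m(T)$ shows that every entry of $\E[R_T]$, and hence of $\E[Y_T]$, is at most $C(1+|Z(t,\eta)|)$. We conclude with \eqref{eq:GammaY}.
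\end{proof}

\subsection{Proof of Theorem \ref{thm:pos}}\label{sec:concl}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
\textbf{Step 1: A priori bound.}
By \eqref{eq:riccati} at $s=t$, Lemma \ref{lem:domination}, and \eqref{eq:bmo},
$$
|\Gamma(t,\eta)|\leq C+C\,\E\int_t^T|\Gamma_s|^2\dd s\leq C+C\,\E\int_t^T|Z(s,\eta_s)|^2\dd s\leq C.
$$
This controls constant directions. For general directions, let $l(t)$ be the Lipschitz constant of $\theta$ on $[t,T]$. In \eqref{eq:linf}, $z_s:=\delta\eta_s-h$ is a constant path that satisfies
$$
\dot z_s=(A_s+\Gamma_s)z_s+A_sh(s)+D\theta(s,\eta_s)[h],\qquad z_t=0.
$$
Thus, $|\delta x_s|\leq C\|h\|_\infty(1+\int_t^Tl(r)\dd r)$. By \eqref{eq:dtheta}, $l(t)\leq C(1+\int_t^Tl(r)\dd r)$, and Gr\"onwall's inequality gives $l(t_1)\leq C$.

\textbf{Step 2: Existence and uniqueness.}
By Step 1, Lemma \ref{lem:local}(a) can be applied repeatedly with the same $\Delta$, starting from $t_1=T$. This yields a regular field on $[0,T]$. Lemmas \ref{lem:local}(b) and \ref{lem:gradient} then give an extremal $u^\star$ with
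\begin{equation}\label{eq:errorbound}
\|u-u^\star\|_\U\leq C\|\nabla J(u)\|_\U\qquad\text{for all }u\in\U.
\end{equation}
In particular, there is no other extremal.

\textbf{Step 3: Optimality.}
As $J$ is continuously differentiable and bounded below, Ekeland's principle \cite{Ekeland1974} gives a minimizing sequence $u^j$ with $\nabla J(u^j)\to0$. By \eqref{eq:errorbound}, $u^j\to u^\star$, so $u^\star$ is optimal. Every optimal control is an extremal, and so equals $u^\star$. Finally, $J(u)-J(u^\star)\leq C\|u-u^\star\|_\U^2$ because $\nabla J$ is Lipschitz, and \eqref{eq:PL} follows from \eqref{eq:errorbound}.
\end{proof}

\section{Proof of the Existence of Suboptimal Extremals}\label{sec:neg}

We first study a scalar problem with a general Gaussian noise. Section \ref{sec:lattice} constructs its lowest critical point, and Section \ref{sec:trap} gives conditions under which this point is not a minimizer. Section \ref{sec:verify} reduces each case of Theorem \ref{thm:neg} to this problem.

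\subsection{A scalar problem and its order structure}\label{sec:lattice}

In Sections \ref{sec:lattice} and \ref{sec:trap}, $(\F_t)$ is generated by a Brownian motion under a smooth, increasing, deterministic change of time, and $\beta$ consists of $d$ of its components. Let
$$
\zeta_s=\int_0^sk_r(s)\cdot\dd\beta_r,\qquad s\in[0,T],
$$
be a continuous real process with a deterministic kernel $k_r(s)\in\R^d$. Let $\cH$ be the Hilbert space of adapted, absolutely continuous real processes $\xi$ with $\xi_0=0$ and $\E\int_0^T\dot\xi^2\dd s<\infty$, with inner product $\ip\xi\phi:=\E\int_0^T\dot\xi\dot\phi\dd s$.

Let $\nu$ be the Lebesgue measure on $[0,T]$ plus a unit mass at $T$. Given bounded scalar costs $(f,g)$ as in Assumption \ref{assum}, we set $f(T,\cdot):=g$ and write
$$
G(y):=\int f(s,y_s)\,\nu(\dd s),\qquad\|G\|_*:=\|(f,g)\|_*,\qquad\varsigma_s:=\|f'(s,\cdot)\|_\infty.
$$
For $\eps>0$ and $\bar y\in\R$, we consider the functional
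\begin{equation}\label{eq:I}
\mathcal J(\xi):=\tfrac12\ip\xi\xi+\E\big[G(\bar y+\xi+\eps\zeta)\big],\qquad\xi\in\cH.
\end{equation}
With $f'_s:=f'(s,\bar y+\xi_s+\eps\zeta_s)$ and $p_t:=-\E_t\int_{[t,T]}f'_s\,\nu(\dd s)$, its derivative is
\begin{equation}\label{eq:Iprime}
\mathcal J'(\xi)\phi=\ip\xi\phi+\E\int f'_s\phi_s\,\nu(\dd s)=\E\int_0^T(\dot\xi_s-p_s)\dot\phi_s\dd s.
\end{equation}
The process $p$ is a continuous semimartingale with drift $f'_s$, and $|p|\leq\|G\|_*$.

Given a stopping time $\tau$, we say that $\xi$ is \textit{optimal after $\tau$} if it minimizes $\mathcal J$ among the processes that agree with $\xi$ on $[0,\tau]$. In that case, $\dot\xi=p$ on $(\tau,T]$. By pasting on $\F_\tau$-measurable events, $\xi$ also minimizes the conditional cost given $\F_\tau$.

\begin{lemma}[Optimal continuation]\label{lem:continuation}
For every $\xi\in\cH$ and every stopping time $\tau$, there is a process that agrees with $\xi$ on $[0,\tau]$ and is optimal after $\tau$.
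\end{lemma}
\begin{proof}
The processes that agree with $\xi$ on $[0,\tau]$ form a closed affine subspace that is stable under pointwise minima and maxima, and
$$
\mathcal J(\xi^1\wedge\xi^2)+\mathcal J(\xi^1\vee\xi^2)=\mathcal J(\xi^1)+\mathcal J(\xi^2).
$$
Let $\mathcal J_*$ be the infimum on this subspace, and choose $\xi^j$ in it with $\mathcal J(\xi^j)\leq\mathcal J_*+2^{-j}$. By induction on $l$, we have $\mathcal J(\xi^j\wedge\dots\wedge\xi^l)\leq\mathcal J_*+\sum_{i=j}^l2^{-i}$. Since $G$ is bounded, these minima are bounded in $\cH$. A monotone sequence that is bounded in $\cH$ converges weakly in $\cH$ and strongly in $L^2(\nu\otimes\Prob)$, and $\mathcal J$ is lower semicontinuous along it. Letting $l\to\infty$ and then $j\to\infty$ gives a minimizer.
\end{proof}

\begin{lemma}[Lowest critical point]\label{lem:lowest}
There is a critical point $\uxi$ of $\mathcal J$ with the following property. Let $a\in[0,T)$, $E\in\F_a$, and $\xi\in\cH$ with $\xi_a=\uxi_a$. Suppose that $\mathcal J'(\xi)\phi\geq0$ for all non-negative $\phi\in\cH$ that vanish outside $(a,T]\times E$. Then, $\uxi\leq\xi$ on $[a,T]\times E$.
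\end{lemma}
\begin{proof}
The map $\Psi_s(z):=Lz-f'(s,\bar y+z+\eps\zeta_s)$ is non-decreasing. Define $\xi^j\in\cH$ by requiring, for all $\phi\in\cH$,
$$
\ip{\xi^0}\phi=-\E\int\varsigma\,\phi\dd\nu,\qquad
\ip{\xi^{j+1}}\phi+L\,\E\int\xi^{j+1}\phi\dd\nu=\E\int\Psi(\xi^j)\,\phi\dd\nu.
$$
For $\phi\geq0$, we have $\mathcal J'(\xi^0)\phi\leq0\leq\mathcal J'(-\xi^0)\phi$. We test differences $\chi$ against their positive parts and use $\ip\chi{\chi_+}=\ip{\chi_+}{\chi_+}$. By induction, this gives $\xi^0\leq\xi^1\leq\dots\leq-\xi^0$. The sequence thus converges in $L^2(\nu\otimes\Prob)$, and then in $\cH$ by its defining equation. Its limit $\uxi$ is a critical point.

Let $\xi$ be as in the statement. Since $\xi^j_a\leq\uxi_a=\xi_a$, the process $\phi^j:=(\xi^j-\xi)_+\mathbf 1_{(a,T]\times E}$ is an admissible test function. First, $\ip{\phi^0}{\phi^0}=\ip{\xi^0-\xi}{\phi^0}\leq\E\int(f'-\varsigma)\phi^0\dd\nu\leq0$, so $\phi^0=0$. Next, if $\phi^j=0$, then
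$$
\ip{\phi^{j+1}}{\phi^{j+1}}+L\,\E\int(\phi^{j+1})^2\dd\nu\leq\E\int\big(\Psi(\xi^j)-\Psi(\xi)\big)\phi^{j+1}\dd\nu\leq0.
$$
Thus, $\phi^j=0$ for all $j$, and the claim follows in the limit.
\end{proof}

\subsection{A stochastic barrier}\label{sec:trap}

Fix $0<a<c<T$. The decision will be made near time $a$, and the costs will be concentrated on $[c,T]$. We view $k_r$ as a function on $[c,T]$.

\begin{assumption}[Non-monotone innovations]\label{assum:trap}\leavevmode
\begin{enumerate}[label=(T\arabic*)]
\item\label{T1} The map $r\mapsto k_r\in C([c,T],\R^d)$ is $C^1$ near $a$, and $k_a\in C^1([c,T],\R^d)$.
\item\label{T2} For all small $h>0$, every finite signed measure $\mu$ on $[c,T]$ such that $\int k_r\dd\mu=0$ for all $r\in(a-h,a)$ has total mass zero.
\item\label{T3} There are smooth functions $\phi^1,\dots,\phi^q$ on $[a,T]$ such that $0<\phi^1<\dots<\phi^q$ on $(a,T]$, $\phi^i_s=\sigma_i(s-a)$ on $[a,c]$ with $\sigma_i\in[\frac74,2]$, and $0$ is in the interior of the convex hull of $\ell(\phi^1),\dots,\ell(\phi^q)$, where
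$$
\ell(\phi):=k_a(c)\,\dot\phi_a+\int_c^T\dot k_a(s)\,\dot\phi_s\dd s\in\R^d.
$$
\end{enumerate}
\end{assumption}

For Brownian noise, $k\equiv1$ and $\ell(\phi^i)=\sigma_i>0$, so \ref{T3} fails.

\begin{proposition}[The lowest critical point is suboptimal]\label{prop:trap}
Under Assumption \ref{assum:trap}, there are a cost $G_0$ and $\eps>0$ such that $\uxi$ does not minimize \eqref{eq:I}, for every $\bar y\in\R$ and every cost $G$ with $\|G-G_0\|_*<\eps$. This ball contains smooth costs with compact support.
\end{proposition}

\begin{proof}
\textbf{Step 1: A deterministic problem with prescribed minimizers.}
Let $y^0_s:=s-a$ and $y^i:=y^0-\phi^i$. Their slopes on $[a,c]$ are $v_0=1$ and $v_i=1-\sigma_i\in[-1,-\frac34]$, and their graphs over $[c,T]$ are disjoint. Choose $S_c\in C_c^\infty(\R)$ such that $z\mapsto\frac{z^2}{2(c-a)}+S_c(z)$ attains its minimum exactly at $y^0_c,\dots,y^q_c$. Then, $S_c'(y^i_c)=-v_i$. Let $\chi\in C_c^\infty(\R)$ have small enough support and $\chi'(0)=1$, and define
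$$
S(s,z):=S_c(z)-\sum_{i=0}^q\big(\dot y^i_s+S_c'(y^i_s)\big)\chi(z-y^i_s),\qquad s\in[c,T].
$$
This function satisfies $S(c,\cdot)=S_c$ and $\partial_zS(s,y^i_s)=-\dot y^i_s$. Let $G_0$ correspond to the costs
$$
f_0:=\mathbf 1_{\{s\geq c\}}\big(\tfrac12(\partial_zS)^2-\partial_sS\big),\qquad g_0:=S(T,\cdot).
$$
Smoothing the indicator function gives smooth, compactly supported costs arbitrarily close to $G_0$.

For $\vartheta\in[0,c-a)$, $\eta\in C([c,T])$, and $y\in H^1([c,T])$, define
$$
\cE_{\vartheta,\eta}(y):=\frac{y_c^2}{2(c-a-\vartheta)}+\frac12\int_c^T\dot y_s^2\dd s+G_0(\eta+y),\qquad V(y):=\frac{y_c}{c-a-\vartheta}.
$$
This is the noise-free cost from time $a+\vartheta$ with forecast $\eta$, for a plan that has the constant slope $V(y)$ until time $c$. Completing the square gives
$$
\cE_{0,0}(y)=\frac{y_c^2}{2(c-a)}+S_c(y_c)+\frac12\int_c^T\big(\dot y_s+\partial_zS(s,y_s)\big)^2\dd s,
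$$
so the minimizers of $\cE_{0,0}$ are exactly $y^0,\dots,y^q$.

\textbf{Step 2: Breaking the tie.}
The Euler-Lagrange equation at $y^i$ is $G_0'(y^i)h=-v_ih_c-\int_c^T\dot y^i\dot h\dd s$ for $h\in H^1([c,T])$. Hence, for $\eta=z+k_a\cdot w$ with $(z,w)\in\R\times\R^d$, the first-order part of $\cE_{\vartheta,\eta}(y^i)-\cE_{0,0}(y^i)$ is $D_i:=\frac12v_i^2\vartheta-v_iz-w\cdot\ell(y^i)$. For $i\geq1$,
\begin{equation}\label{eq:D}
D_i-D_0=\sigma_i\big(z-\tfrac12(1+v_i)\vartheta\big)+w\cdot\ell(\phi^i).
\end{equation}
By \ref{T3}, there is $\gamma\in(0,\frac12]$ such that $\min_iw\cdot\ell(\phi^i)\leq-\gamma|w|$ for all $w$. Let $C_1:=2+2\sup_r\|\partial_rk_r\|_\infty$, where $r$ ranges over a fixed neighborhood of $a$. For small $\delta>0$, let $z_0:=\gamma\delta/4$. We call $(\vartheta,\eta)$
\begin{itemize}
\item an \textit{entry state} if $\vartheta=0$ and $\|\eta-z_0\|_\infty\leq\delta^2$;
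\item an \textit{exit state} if $\|\eta-(z_0-\frac\vartheta2)-k_a\cdot w\|_\infty\leq C_1\delta^2$ for some $w$ with $\max\{\vartheta,|w|\}=\delta$.
\end{itemize}
We evaluate \eqref{eq:D} at $(z,w)=(z_0,0)$ in the first case and at $(z_0-\frac\vartheta2,w)$ in the second. This gives
\begin{align*}
\min_{i\geq1}(D_i-D_0)&\geq\gamma\delta/4&&\text{at entry states},\\
\min_{i\geq1}(D_i-D_0)&\leq2z_0-\tfrac78\vartheta-\gamma|w|\leq-\gamma\delta/2&&\text{at exit states}.
\end{align*}
We claim that, for all small enough $\delta$,
\begin{equation}\label{eq:selection}
\cE_{\vartheta,\eta}(y)\leq\inf\cE_{\vartheta,\eta}+\delta^2\quad\Longrightarrow\quad
\begin{cases}V(y)\geq\frac23&\text{at entry states},\\ V(y)\leq-\frac23&\text{at exit states}.\end{cases}
\end{equation}
Indeed, take a sequence of such states and paths with $\delta\to0$. The paths are bounded in $H^1$ and form a minimizing sequence for $\cE_{0,0}$, so a subsequence converges uniformly to some $y^j$. Since $G_0$ is continuously differentiable for the suprem norm and $\vartheta+\|\eta\|_\infty=O(\delta)$,
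$$
\cE_{\vartheta,\eta}(y)=\cE_{0,0}(y)+D_j+o(\delta),\qquad\cE_{\vartheta,\eta}(y^i)=\min\cE_{0,0}+D_i+o(\delta).
$$
Thus, $D_j\leq\min_iD_i+o(\delta)$. This forces $j=0$ for entry states and $j\geq1$ for exit states. As $V(y)\to v_j$, the claim follows. We now fix such a $\delta<c-a$.

\textbf{Step 3: Optimal continuations for small noise.}
Let $\|G-G_0\|_*<\eps\leq1$, so that $\int_0^c\varsigma_s\dd s\leq\eps$. In this step, $C$ does not depend on $(\eps,G,\bar y)$. For $\xi\in\cH$ and $t\leq a+\delta$, define the forecast
$$
\eta^\xi_t:=\bar y+\xi_t+\eps\int_0^tk_r\cdot\dd\beta_r\in C([c,T]).
$$
Let $\xi$ be optimal after a stopping time $\tau\in[a,a+\delta]$. Set $(\vartheta,\eta):=(\tau-a,\eta^\xi_\tau)$ and $y:=\xi-\xi_\tau$ on $[c,T]$.

For any continuation after $\tau$, replacing $G$ by $G_0$ and $\zeta$ by $\E_\tau[\zeta]$ changes the conditional cost by at most $C\eps$, by the It\^o isometry. Also, $\int_\tau^c\dot\xi^2\dd s\geq y_c^2/(c-\tau)$, with equality for a constant slope. We compare $\xi$ with an $\F_\tau$-measurable $\eps$-minimizer of $\cE_{\vartheta,\eta}$, chosen from a countable dense subset of $H^1$ and extended linearly to $[\tau,c]$. This gives
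$$
\E_\tau\big[\cE_{\vartheta,\eta}(y)\big]\leq\inf\cE_{\vartheta,\eta}+C\eps.
$$
By Markov's inequality, the premise of \eqref{eq:selection} holds with conditional probability at least $1-C\eps/\delta^2$. Moreover, $\dot\xi=p$ after $\tau$, so $|V(y)|\leq C$ and $|\E_\tau[V(y)]-p_\tau|\leq\eps$. We can therefore fix $\eps\leq\min\{\delta,\frac1{10}\}$ such that, almost surely,
\begin{align}
\E_\tau[\xi_c-\xi_\tau]&>0&&\text{if $(\tau-a,\eta^\xi_\tau)$ is an entry state},\label{eq:entry}\\
\E_\tau[\xi_c-\xi_\tau]&<0\quad\text{and}\quad p_\tau\leq-\tfrac35&&\text{if $(\tau-a,\eta^\xi_\tau)$ is an exit state}.\label{eq:exit}
\end{align}

\textbf{Step 4: Entry states are reached.}
We show that the event $E:=\{\|\eta^{\uxi}_a-z_0\|_\infty\leq\delta^2\}\in\F_a$ has positive probability. As $\uxi$ is critical, its slope is bounded by $\|G\|_*$. Choose a small $h>0$ such that $|\uxi_a-\uxi_{a-h}|\leq\delta^2/3$. Consider the centered Gaussian variables in $C([c,T])$
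$$
X_1:=\eps\int_0^{a-h}k_r\cdot\dd\beta_r,\qquad X_2:=\eps\int_{a-h}^ak_r\cdot\dd\beta_r.
$$
By \ref{G2}, $\|X_1\|_\infty\leq\delta^2/3$ with positive probability. By \ref{G2} and \ref{T2}, the support of $X_2$ contains all constant functions. Since $X_2$ is independent of $\F_{a-h}$, it lies within $\delta^2/3$ of the constant $z_0-\bar y-\uxi_{a-h}$ with positive conditional probability. Hence, $\Prob(E)>0$.

\textbf{Step 5: The barrier.}
Let $w_t:=\eps(\beta_t-\beta_a)$, and let $\tau$ be the first time $t\geq a$ at which $\max\{t-a,|w_t|\}=\delta$. Using Lemma \ref{lem:continuation}, define $\xi\in\cH$ by
$$
\xi=\uxi\ \text{ on }[0,a],\qquad\dot\xi_t=-\frac12-\int_a^t\varsigma_s\dd s\ \text{ on }(a,\tau),\qquad\xi\text{ is optimal after }\tau.
$$
Then, $|\xi_\tau-\xi_a+\frac12(\tau-a)|\leq\delta^2$. By \ref{T1} and integration by parts,
$$
\eps\int_a^\tau k_r\cdot\dd\beta_r-k_a\cdot w_\tau=\int_a^\tau\partial_rk_r\cdot(w_\tau-w_r)\dd r,
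$$
and the right-hand side has norm at most $2\delta^2\sup_r\|\partial_rk_r\|_\infty$. Consequently, on $E$, the pair $(\tau-a,\eta^\xi_\tau)$ is an exit state \textit{whatever the noise does after time $a$}. By \eqref{eq:exit}, $p_\tau\leq-\frac35\leq\dot\xi_{\tau-}$ on $E$.

Let $\phi\in\cH$ be non-negative and vanish outside $(a,T]\times E$. The process $\dot\xi-p$ vanishes after $\tau$ and has drift $-(\varsigma_s+f'_s)\leq0$ on $(a,\tau)$. Integrating by parts in \eqref{eq:Iprime} gives
$$
\mathcal J'(\xi)\phi=\E\Big[(\dot\xi_{\tau-}-p_\tau)\,\phi_\tau+\int_a^\tau(\varsigma_s+f'_s)\,\phi_s\dd s\Big]\geq0.
$$
By Lemma \ref{lem:lowest}, $\uxi_c\leq\xi_c$ on $E$. Using $\xi_\tau\leq\xi_a=\uxi_a$ and \eqref{eq:exit}, we obtain
$$
\E_a\big[\uxi_c-\uxi_a\big]\leq\E_a[\xi_c-\xi_\tau]<0\qquad\text{on }E.
$$
If $\uxi$ minimized $\mathcal J$, it would be optimal after $a$, and \eqref{eq:entry} would give the opposite inequality on $E$. Since $\Prob(E)>0$, it is not a minimizer.
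\end{proof}

\subsection{Proof of Theorem \ref{thm:neg}}\label{sec:verify}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
\textbf{Step 1: Reduction to the scalar problem.}
Set $\varpi:=0$ in cases (a) and (b), and identify $\R^2$ with $\mathbb C$ in case (c). Then, $b(t,x)=\lambda x$ with $\lambda:=\Lambda+i\varpi$, and
$$
\operatorname{Re}(e^{-\lambda s}x_s)=\operatorname{Re}\bar x_0+\xi_s+\zeta_s,\qquad\xi_s:=\int_0^se^{-\Lambda r}v_r\dd r,\qquad\zeta_s:=\operatorname{Re}\int_0^se^{-\lambda r}\dd B_r,
$$
where $v_r:=\operatorname{Re}(e^{-i\varpi r}u_r)$. Define
\begin{equation}\label{eq:kernel}
k_r(s):=e^{-\lambda s}K(s,r)+\lambda\int_r^se^{-\lambda t}K(t,r)\dd t,\qquad\text{so that}\quad\partial_sk_r(s)=e^{-\lambda s}\kappa(s,r).
\end{equation}
The kernel of $\zeta$ with respect to $W$ is $k$ if $n=1$, and $(\operatorname{Re}k,-\operatorname{Im}k)$ if $n=2$. We identify the latter with $k$, and take $d=n$.

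We use $s\mapsto\int_0^se^{-2\Lambda r}\dd r$ as a new clock. In this clock, $\int v^2\dd r$ becomes the energy $\int\dot\xi^2$, and the derivative $\dot k_a$ at the original time $s$ is
$$
m(s):=e^{2\Lambda s}\partial_sk_a(s)=e^{(\Lambda-i\varpi)s}\kappa(s,a).
$$
Suppose that Assumption \ref{assum:trap} holds in this clock, and take $(\eps,G)$ from Proposition \ref{prop:trap}. As the state cost of \ref{OCP}, take $\eps^{-2}G$ evaluated at the time-changed path $\eps\operatorname{Re}(e^{-\lambda\cdot}x)$. With $\bar y=\eps\operatorname{Re}\bar x_0$,
$$
J(u)=\eps^{-2}\mathcal J(\eps\xi)+\tfrac12\,\E\int_0^T\big|\operatorname{Im}(e^{-i\varpi r}u_r)\big|^2\dd r.
$$
The control with $\eps\xi=\uxi$ and $\operatorname{Im}(e^{-i\varpi r}u_r)=0$ is thus a critical point of $J$ that is not a minimizer. By Lemma \ref{lem:gradient}, it is a suboptimal extremal. If $n=1$, the correspondence between $G$ and the costs of \ref{OCP} is a linear homeomorphism for $\|\cdot\|_*$, which gives the openness statement.

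It remains to check Assumption \ref{assum:trap}. Conditions \ref{T1} and \ref{T2} do not depend on the clock, and we express $a$ and $c$ in the original time.

\textbf{Step 2: Conditions \ref{T1} and \ref{T2} hold for all $0<a<c<T$.}
Substitute $t=r+\rho(s-r)$ with $\rho\in(0,1)$ in \eqref{eq:kernel}. By \eqref{eq:K}, the map $r\mapsto k_r\in C([c,T],\mathbb C)$ is real-analytic on $(0,c)$. Together with \eqref{eq:kernel}, this gives \ref{T1}.

Let $\mu$ be as in \ref{T2}. By analyticity, $\int k_r\dd\mu=0$ for all $r\in(0,c)$. Let $B^1$ be the first component of $B$ and $\tilde\zeta_s:=\int_0^se^{-\lambda r}\dd B^1_r$. The variable $\int\tilde\zeta_s\,\mu(\dd s)$ is then a Wiener integral over $[c,T]$, so it is orthogonal to $B^1_t$ for all $t<c$. On the other hand, for $t<c\leq s$, the covariance of fBM gives
\begin{align*}
\E[B^1_t\tilde\zeta_s]&=H\int_0^se^{-\lambda r}\big(r^{2H-1}-\operatorname{sgn}(r-t)|r-t|^{2H-1}\big)\dd r\\
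&=He^{-\lambda t}\int_0^te^{\lambda r}r^{2H-1}\dd r+H\Big(\int_0^se^{-\lambda r}r^{2H-1}\dd r-e^{-\lambda t}\int_0^{s-t}e^{-\lambda r}r^{2H-1}\dd r\Big).
\end{align*}
The term in parentheses vanishes at $t=0$ and is smooth near $t=0$, uniformly in $s\in[c,T]$. Integrating against $\mu$, we obtain for some $c_1\in\mathbb C$ that
$$
0=\tfrac12\mu([c,T])\,t^{2H}\big(1+O(t)\big)+c_1t+O(t^2)\qquad\text{as }t\downarrow0.
$$
Since $2H\in(0,2)$ and $2H\neq1$, this forces $\mu([c,T])=0$.

\textbf{Step 3: Condition \ref{T3} in case (a).}
Fix any $a\in(0,T)$. Since $H<\frac12$, \eqref{eq:K} and \eqref{eq:kernel} give $k_a(s)\to+\infty$ as $s\downarrow a$, and \eqref{eq:kappa} gives $m<0$. Choose $c$ with $k_a(c)>0$. Let $\phi^1$ have slope $\frac74$ on $[a,c]$, and let its slope decrease to $0$ on a short interval after $c$ and stay there. If this interval is short enough, then $\ell(\phi^1)>0$. Let $\phi^2$ have slope $2$ on $[a,c]$ and slope at least $2$ afterwards. If its slope is large enough on a fixed subinterval, then $\ell(\phi^2)<0$. As $0<\phi^1<\phi^2$ on $(a,T]$, \ref{T3} holds.

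\textbf{Step 4: Condition \ref{T3} in cases (b) and (c).}
By \eqref{eq:logkappa},
$$
m'(s)=e^{(\Lambda-i\varpi)s}\kappa(s,a)\Big(\Lambda+\frac{H-\frac12}{s}-\frac{\frac32-H}{s-a}-i\varpi\Big),\qquad\kappa(s,a)>0.
$$
In case (b), the last factor at $s=T$ tends to $\Lambda-\frac{2-2H}{T}>0$ as $a\to0$. We fix $a$ small enough that it is positive. This factor tends to $-\infty$ as $s\downarrow a$, so $m'$ takes both signs on $(c,T)$ if $c$ is close to $a$. In case (c), choose $a<c$ with $\varpi(T-c)>3\pi$. The argument of the last factor stays in $(-\pi,0)$, so the argument of $m'$ changes by more than $2\pi$ on $(c,T)$. In both cases, $m'$ points in every direction of $\R^d$ at some time in $(c,T)$.

For non-negative $\chi\in C_c^\infty((c,T))$, we have $\ell(\chi)=-\int_c^T\chi(s)m'(s)\dd s$. These vectors form a convex cone that is dense in $\R^d$, and therefore equal to $\R^d$. Let $q=d+1$, and take linear functions of the new clock that vanish at $a$ and have slopes $\frac74\leq\sigma_1<\dots<\sigma_q\leq2$. Add $\chi_1+\dots+\chi_i$ to the $i$-th of them. This preserves their order. Choosing $\chi_1,\dots,\chi_q$ successively, we can place the vectors $\ell(\phi^i)$ at the vertices of a simplex with $0$ in its interior. This proves \ref{T3} and concludes the proof.
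\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Adjoint matching with fractional noise}

In the formulation of \cite[Section 5.2]{LewUnified}, one step of adjoint matching replaces $u$ by the minimizer of $v\mapsto\E\int_0^T|v_t-\mathbf p^u_t|^2\dd t$ over $\U$, which is $p^u$. We consider the damped iteration with exact regressions,
\begin{equation}\label{eq:AM}
u^{j+1}:=(1-\varrho)u^j+\varrho\,p^{u^j},\qquad\varrho\in(0,1].
\end{equation}

\begin{corollary}[Convergence and suboptimal fixed points]
Under the assumptions of Theorem \ref{thm:pos}, there are $\varrho_0,c_0\in(0,1)$ such that, for all $\varrho\leq\varrho_0$ and all $u^0\in\U$,
$$
J(u^j)-J(u^\star)\leq(1-c_0\varrho)^j\big(J(u^0)-J(u^\star)\big).
$$
For the problems in Theorem \ref{thm:neg}, the iteration \eqref{eq:AM} has a suboptimal fixed point for every $\varrho$.
\end{corollary}
\begin{proof}
By Lemma \ref{lem:gradient}, $u^{j+1}=u^j-\varrho\nabla J(u^j)$. If $\varrho$ is at most the inverse of the Lipschitz constant of $\nabla J$, then $J(u^{j+1})\leq J(u^j)-\frac\varrho2\|\nabla J(u^j)\|_\U^2$, and \eqref{eq:PL} gives the first claim. The second holds because every extremal is a fixed point.
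\end{proof}

The estimate \eqref{eq:PL} holds for any adapted control, including one returned by a shooting method. Under the assumptions of Theorem \ref{thm:pos}, the residual of the maximality condition \eqref{eq:pmp} thus bounds the distance to the global optimum. For the problems in Theorem \ref{thm:neg}, even a zero residual does not imply optimality.

\subsection{State-dependent diffusion}\label{sec:lamperti}

Let $n=1$, $H>\frac13$, and $\sigma\in C_b^4(\R)$ with $\inf\sigma>0$. Let $(b,f,g)$ satisfy Assumption \ref{assum} with $b$ bounded. We keep the cost $J$ and consider the rough SDE
$$
\dd x_t=\big(b(t,x_t)+\sigma(x_t)u_t\big)\dd t+\sigma(x_t)\dd\mathbf B_t,
$$
where $\mathbf B$ is the geometric lift of $B$. The rough PMP of \cite{LewUnified} consists of $u_t=\sigma(x_t)\E[\mathbf p_t\mid\F_t]$ and
$$
\dd\mathbf p_t=-\big((b'+\sigma'u_t)\mathbf p_t-f'\big)\dd t-\sigma'\mathbf p_t\dd\mathbf B_t,\qquad\mathbf p_T=-g'(x_T).
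$$
Define $z_t:=\int_0^{x_t}\dd y/\sigma(y)$ and $\tilde{\mathbf p}_t:=\sigma(x_t)\mathbf p_t$. The chain rule for geometric rough paths gives
$$
\dd z_t=\Big(\frac b\sigma+u_t\Big)\dd t+\dd B_t,\qquad\dd\tilde{\mathbf p}_t=-\Big(\Big(b'-\frac{b\sigma'}\sigma\Big)\tilde{\mathbf p}_t-\sigma f'\Big)\dd t.
$$
Since $\partial_z=\sigma\partial_x$, these are the state and adjoint equations of an instance of \ref{OCP} that satisfies Assumption \ref{assum} and has the same extremals. We obtain two conclusions.
\begin{itemize}
\item If $H>\frac12$ and $t\,(b'-b\sigma'/\sigma)\leq2-2H$, the rough PMP has exactly one solution, and it is optimal.
\item If $H\in(\frac13,\frac12)$ and $b=0$, then for every such $\sigma$, the rough PMP has suboptimal solutions for an open set of costs.
\end{itemize}

\appendix
\section{Proof of the Extension and Stability Lemma}\label{sec:appendix}

\begin{proof}[Proof of Lemma \ref{lem:local}]
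\textit{(a) Extension.} Let $t\in[(t_1-\Delta)\vee0,t_1]$ and $\eta\in\cC$. Given a progressively measurable process $p$ on $[t,t_1]$ with $|p|\leq M_0+1$, let $(\eta_s,x_s)$ solve \eqref{eq:forward} and define
$$
\Phi^\eta(p)_s:=\E_s\Big[\theta(t_1,\eta_{t_1})+\int_s^{t_1}F(r,x_r,p_r)\dd r\Big].
$$
On this range of $p$, the map $F$ is Lipschitz. In each of the norms $\sup_s\|p_s\|_{L^2(\Omega)}$ and $\sup_s\|p_s\|_{L^\infty(\Omega)}$, the map $\Phi^\eta(p)$ is thus $C(1+L_\theta)$-Lipschitz in $\eta$ and $C(1+L_\theta)\Delta$-Lipschitz in $p$. We choose $\Delta$ so that the second constant is at most $\frac12$. Since $|F|\leq L(1+|p|)$ and $-\dot M=L(1+M)$, the map $\Phi^\eta$ preserves the bound $|p_s|\leq M_s$. It therefore has a unique fixed point $p^\eta$, which satisfies this bound and is Lipschitz in $\eta$.

The Picard iterates started from $0$ depend only on the increments of $W$ after $t$, and they can be chosen jointly measurable in $(t,\eta,s,\omega)$. Hence, $\theta(t,\eta):=p^\eta_t$ is deterministic, Borel, and Lipschitz in $\eta$. By independence of the increments, the fixed point for an $\F_t$-measurable initial curve is obtained by substituting this curve for $\eta$. Restarting at time $s$ and using uniqueness gives $p^\eta_s=\theta(s,\eta_s)$. Together with the tower property, this shows that the closed-loop trajectory satisfies \eqref{eq:backward} on $[t,T]$.

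To prove differentiability, fix $h\in\cC$. The linearization of the fixed point equation at $(\eta,p^\eta)$ is also a contraction in both norms. Its solution $\delta p$ is bounded and depends linearly and continuously on $h$. The chain rule and dominated convergence give, in the first norm,
$$
\Phi^{\eta+\epsilon h}(p^\eta+\epsilon\,\delta p)=p^\eta+\epsilon\,\delta p+o(\epsilon).
$$
The contraction property then yields $p^{\eta+\epsilon h}=p^\eta+\epsilon\,\delta p+o(\epsilon)$. Thus, $\theta(t,\cdot)$ is Gateaux differentiable.

\textit{(b) Stability.} In this part, constants may depend on $L_\theta$. The control $u^\star$ and the process $p^{u^\star}$ both solve the linear equation \eqref{eq:backward0} along the same trajectory. They agree by Gr\"onwall's inequality, so $u^\star$ is an extremal.

Given $u\in\U$ with state $x$, define
$$
\eta^u_t:=\bar x_0+\widehat B_t+\int_0^t\big(b(s,x_s)+u_s\big)\dd s,\qquad e(t):=\|p^u_t-\theta(t,\eta^u_t)\|_{L^2(\Omega)},\qquad\rho:=\|u-p^u\|_\U.
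$$
Let $0\leq t'-t\leq\Delta$, and consider the map $\Phi$ on $[t,t']$ with initial curve $\eta^u_t$ and terminal field $\theta(t',\cdot)$. Its fixed point takes the value $\theta(t,\eta^u_t)$ at time $t$. By \eqref{eq:backward0}, $p^u$ is a fixed point up to an error of at most $e(t')+C\rho$. Therefore, $e(t)\leq2e(t')+C\rho$. Since $e(T)=0$, finitely many such steps give $\sup_te(t)\leq C\rho$.

Thus, $u_t=\theta(t,\eta^u_t)+r_t$ with $\|r\|_\U\leq C\rho$. Gr\"onwall's inequality for the closed-loop equation gives $\|\eta^u_t-\eta^{u^\star}_t\|_\infty\leq C\int_0^T|r_s|\dd s$ pathwise, and so $\|u-u^\star\|_\U\leq C\rho$.
\end{proof}

\end{document}
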